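# Worst-Case Dependence for the Rademacher Complexity of Linear and Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can dependence between observations increase a Rademacher complexity when their marginal distributions are fixed? For linear classifiers, we prove that independence is the worst case up to a universal constant, for all marginals, sample sizes $n$ and dimensions $d$. The proof gives the exact order of the complexity for every distribution, in terms of the masses of a flag of subspaces. For the margin loss the answer changes: the largest possible increase is of exact order $\log\min\{n,d\}$, and exchangeable sequences attain it. As an application, we determine the minimax excess risk of linear classification for every input distribution, and show that independent inputs are least favorable, up to a constant, for the in-sample risk.

## 1 Introduction

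The Rademacher complexity of a loss class is defined for any training sample, dependent or not, but it is mostly studied under independence. Lauer (2023) considers it both on a dependent sample and on a *ghost sample*, made of independent variables with the same marginal distributions. He observes that the usual estimates for linear, kernel and margin machines involve only the marginals, and hence apply to both samples.

These estimates can be far above either complexity, so they do not tell us how the two compare. This paper asks for the best estimate that the marginals allow. In particular, **is the independent ghost sample already the worst case?** For general classes it is not, by a polynomial factor. We settle the question for two of Lauer's examples, linear classifiers and margin classifiers, and the two answers differ.

One motivation is learning from inputs whose dependence is unknown, such as a time series, with independent label noise. There, the comparison tells us whether some dependence structure can make learning harder than independent inputs do.

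**Related work.** Comparisons with the product of the marginals are known for concave functions of nonnegative sums (de la Peña, 1990), maxima (see Kontorovich, 2023) and monotone submodular functions (Agrawal et al., 2012). A related inequality for Rademacher sums in $L_1$ is due to Kwapień and Schütt (1989); see also Naor and Schechtman (2016). These results answer our question for a Euclidean ball of real-valued linear functions, whose empirical complexity is equivalent to a concave function of $\sum_i\|X_i\|^2$. They do not cover the loss classes considered here, because the contraction principle, which removes the loss, only gives upper bounds.

Uniform convergence for linear classifiers is well understood in the worst case over distributions; Kontorovich and Larsen (2026) give recent refinements. For the margin loss, Sabato et al. (2013) refine the norm bound of Bartlett and Mendelson (2002) using the spectrum of the data. Their upper bound carries a logarithmic factor, and their matching sample complexity lower bounds concern independent sub-Gaussian features. Our question requires lower bounds for *every* distribution. We obtain them through radial isotropy (Kent and Tyler, 1988; Barthe, 1998; Forster, 2002), which Diakonikolas et al. (2021) combined with dense subspaces to design learning algorithms.

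We use the definitions of Lauer (2023), but not the risk bounds stated there for arbitrary dependent sequences, which fail in that generality. For instance, take all observations equal and a single classifier whose loss is a fair coin. Both complexities vanish, yet the risk exceeds the empirical risk by $1/2$ with probability $1/2$.

**Contribution.** We prove the following results, with no assumption on the marginals.

- For linear classifiers, no dependence increases the Rademacher complexity by more than a universal factor. An explicit formula gives its order for every independent sample, and a converse comparison holds under a condition on pairs of observations (Sect. 3).
- For margin classifiers, dependence increases the complexity by at most $C\log(2\min\{n,d\})$. A truncated form of principal component analysis determines the complexity within this factor (Sect. 4).
- This logarithm is optimal for all $n$ and $d$ (Sect. 4.1).
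- The formula for linear classifiers is also the order of their minimax excess risk (Sect. 5).

We have not optimized the constants. For dependent inputs, the statistical guarantees concern the in-sample risk. The example above shows that some such restriction is needed.

## 2 Preliminaries

We first fix the notation, then state the published results on which the proofs rely.

### 2.1 Learning framework

Let $\boldsymbol Z_n=(Z_i)_{1\le i\le n}$, with $Z_i=(X_i,Y_i)\in\mathbb R^d\times\{-1,+1\}$, have an arbitrary joint distribution. Its ghost sample $\boldsymbol Z'_n$ consists of independent variables $Z'_i\sim Z_i$. The Rademacher complexity of a loss class $\mathcal L$ is

$$\mathcal R_{\boldsymbol Z_n}(\mathcal L)=\mathbb E\sup_{\ell\in\mathcal L}\frac1n\sum_{i=1}^n\sigma_i\ell(Z_i),$$

where the $\sigma_i$ are independent uniform signs, independent of the sample. The best upper bound that depends only on the marginals is

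$$\overline{\mathcal R}_n(\mathcal L)=\sup\big\{\mathcal R_{\tilde{\boldsymbol Z}_n}(\mathcal L):\ \tilde Z_i\sim Z_i,\ i=1,\dots,n\big\}.$$

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We set $\operatorname{sign}(0)=+1$ and $\varphi(t)=\min\{1,\max\{0,t\}\}$.

**Example 1 (Decision stumps).** Let $n\ge2$ and $d=n^2$, and consider the classifiers $\operatorname{sign}(-x_k)$, $1\le k\le d$. Let $Y_i=1$, and let $X_1=\dots=X_n$ be a uniformly chosen coordinate vector. For the zero-one loss, $n\mathcal R_{\boldsymbol Z_n}=\mathbb E(\sum_i\sigma_i)_+\ge c\sqrt n$. In contrast, $n\mathcal R_{\boldsymbol Z'_n}$ is at most the expected largest multiplicity in the ghost sample, which is at most $1+\binom n2/d\le3/2$. So the comparison can fail by a factor of order $\sqrt n$, even for a subclass of the linear classifiers.

### 2.2 Basic tools

We use four standard facts.

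**(a)** For fixed points, the unnormalized complexity $\mathbb E\sup_\ell\sum_i\sigma_i\ell(z_i)$ is subadditive over groups of points and does not increase when points are removed. Composition with an $a$-Lipschitz function multiplies it by at most $a$ (Ledoux and Talagrand, 1991).

**(b)** Let $U\subset\mathbb R^m$ be a subspace of dimension $r$, and let $p,\alpha\in\mathbb R^m$. For independent Rademacher or standard Gaussian variables $\xi_i$,

$$\mathbb E\sup_{a\in U}\sum_{i=1}^m\xi_i\alpha_i\mathbf 1_{a_i+p_i>0}\le C\sqrt r\,\|\alpha\|.$$

This is Dudley's entropy bound for a class of VC-dimension at most $r$ (Haussler, 1995; Dudley, 2014). It also holds with $\ge$ in the indicator. Since $\varphi(t)=\int_0^1\mathbf 1_{t>\theta}\,d\theta$, it holds with $\varphi(a_i)$ in place of the indicator.

**(c)** If $H=\sup_{a\in A}|\sum_i\sigma_ia_i|$ for a bounded set $A$, then $(\mathbb EH^2)^{1/2}\le\sqrt2\,\mathbb EH$ (Latała and Oleszkiewicz, 1994).

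**(d)** For jointly Gaussian standard variables $\xi,\zeta$ with correlation $\alpha\in(-1,1)$,

$$\frac{\partial}{\partial\alpha}P\{\xi>0,\ \zeta>a\}=\frac{e^{-a^2/(2(1-\alpha^2))}}{2\pi\sqrt{1-\alpha^2}}$$

(Plackett, 1954). In particular, $\mathbb E\operatorname{sign}(\xi)\operatorname{sign}(\zeta)=\frac2\pi\arcsin\alpha$.

We also need the next two theorems.

**Theorem 1 (Radial isotropy; Kent and Tyler, 1988; Dümbgen and Tyler, 2005).** *Let $P$ be a probability measure on $\mathbb R^r\setminus\{0\}$ such that $P(V)<\dim V/r$ for every subspace with $0<\dim V<r$. Then there is an invertible matrix $A$ such that $u(x)=Ax/\|Ax\|$ satisfies $\int uu^\top dP=I/r$.*

Write $\omega(B)=\mathbb E\sup_{p\in B}\langle\xi,p\rangle$ for the Gaussian width of a set $B$, where $\xi$ is a standard Gaussian vector.

**Theorem 2 (Chain rule; Maurer, 2016).** *Let $B\subset\mathbb R^m$ be bounded, let $p_0\in B$, and let $\mathcal H$ be a class of $1$-Lipschitz maps from $B$ to $[0,1]^m$. Suppose that $\omega(\{h(p)-h(p'):h\in\mathcal H\})\le\kappa\|p-p'\|$ for all $p,p'\in B$. Then*

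$$\omega(\{h(p):h\in\mathcal H,\ p\in B\})\le C\omega(B)+C\kappa\operatorname{diam}(B)+\omega(\{h(p_0):h\in\mathcal H\}).$$

Maurer states this for finite sets. The form above follows by taking suprema over finite subsets.

## 3 Linear classifiers

Let $\mathcal F=\{x\mapsto\operatorname{sign}\langle w,x\rangle:w\in\mathbb R^d\}$, and let $\mathcal L_0$ be its zero-one loss class. Affine and polynomial classifiers are covered by applying a feature map to the inputs. The marginals enter only through the measure

$$\nu=\sum_{i=1}^nP\{X_i\in\cdot\}.$$

**Definition 1 (Flag complexity).** Set $V_0=\{0\}$. As long as $V_{j-1}\ne\mathbb R^d$, choose a subspace $V_j\supsetneq V_{j-1}$ that maximizes

$$\frac{\nu(V\setminus V_{j-1})}{\dim V-\dim V_{j-1}}.$$

The *layer* $S_j=V_j\setminus V_{j-1}$ has mass $m_j=\nu(S_j)$, rank $r_j=\dim V_j-\dim V_{j-1}$ and density $\rho_j=m_j/r_j$. The *flag complexity* is

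$$\Gamma=\sum_j\frac{m_j}{\sqrt{1+\rho_j}}.$$

Maximizers exist because $V\mapsto\nu(V)$ is upper semicontinuous on each Grassmannian, and our results hold for any choice of them. Since $V_{j+1}$ is a competitor at step $j$, we have $\rho_1\ge\rho_2\ge\cdots$. For a finite set of vectors, this construction is the principal partition of matroid theory (Fujishige, 2009).

To measure dependence between pairs, let $b$ be the smallest number such that, for every $i$, almost surely,

$$\sum_{l\ne i}\ \sup_A\big|P\{X_l\in A\mid X_i\}-P\{X_l\in A\}\big|\le b.$$

Thus $b=0$ for pairwise independent inputs. The following theorem is proved in App. A.

**Theorem 3 (Complexity of linear classifiers).** *For every joint distribution of $\boldsymbol Z_n$,*

$$\frac{\Gamma}{\pi\sqrt{1+b}}\le n\,\mathcal R_{\boldsymbol Z_n}(\mathcal L_0)\le C\,\Gamma.$$

The ghost sample has the same $\Gamma$ and has $b=0$, which answers our question.

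**Corollary 1 (Independence is the worst case).** *For all $n$, $d$ and all marginals,*

$$\mathcal R_{\boldsymbol Z'_n}(\mathcal L_0)\le\overline{\mathcal R}_n(\mathcal L_0)\le C\,\mathcal R_{\boldsymbol Z'_n}(\mathcal L_0).$$

*Conversely, $\mathcal R_{\boldsymbol Z'_n}(\mathcal L_0)\le C\sqrt{1+b}\;\mathcal R_{\boldsymbol Z_n}(\mathcal L_0)$.*

The factor $\sqrt{1+b}$ is needed. If independent Gaussian inputs in dimension $d\ge n$ are each repeated $1+b$ times, the ghost complexity is $1/2$, whereas $\mathcal R_{\boldsymbol Z_n}\le1/(2\sqrt{1+b})$.

A deterministic sample also has $b=0$. Hence Theorem 3 gives the order of the *empirical* Rademacher complexity on every set of points.

**Example 2 (Continuous and categorical inputs).** If the marginals have densities, there is one layer and $\Gamma/n=\sqrt{d/(n+d)}$. The VC rate is then attained, however anisotropic or heavy-tailed the inputs are. If instead each $X_i$ equals the $k$th coordinate vector with probability $p_k$, then $\Gamma/n=\sum_kp_k/\sqrt{1+np_k}$, which can be small even when $d$ is much larger than $n$.

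## 4 Margin classifiers

Fix a margin $\gamma>0$ and a radius $\Lambda>0$. The class of piecewise linear margin losses is

$$\mathcal L_\gamma=\big\{(x,y)\mapsto1-\varphi(y\langle w,x\rangle/\gamma):\ \|w\|\le\Lambda\big\}.$$

Put $T_i=\Lambda Y_iX_i/\gamma$ and $\mu=\sum_iP\{T_i\in\cdot\}$. Then $n\mathcal R_{\boldsymbol Z_n}(\mathcal L_\gamma)=\mathbb E\,\mathsf R(T_1,\dots,T_n)$, where

$$\mathsf R(t_1,\dots,t_m)=\mathbb E\sup_{\|w\|\le1}\sum_{i=1}^m\sigma_i\varphi(\langle w,t_i\rangle).$$

With a margin, what matters is the distance of the points to a subspace. The next lemma, proved in App. B, makes this precise.

**Lemma 1 (Points near a subspace).** *For any points $t_1,\dots,t_m$ and any subspace $V$,*

$$\mathsf R(t_1,\dots,t_m)\le C\sqrt{m\dim V}+C\Big(\sum_{i=1}^m\operatorname{dist}(t_i,V)^2\Big)^{1/2}.$$

**Example 3 (Spectral bound).** Suppose that the $X_i$ share a second-moment matrix with eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$. Lemma 1 and Jensen's inequality give

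$$\overline{\mathcal R}_n(\mathcal L_\gamma)\le C\min_{r\ge0}\sqrt{\frac{r+\Lambda^2\gamma^{-2}\sum_{l>r}\kappa_l}{n}}.$$

This is the bound of Sabato et al. (2013), without its logarithmic factor and under arbitrary dependence.

Second moments cannot give a lower bound in general, since a few distant points can dominate them. We therefore truncate the distances.

**Definition 2 (Truncated approximation errors).** For real $k>0$, let

$$e(k)=\min_{\dim V<k}\int\min\{k,\operatorname{dist}(t,V)^2\}\,d\mu(t),$$

and define

$$\Delta=\max\Big\{1,\ \sup_{k\ge1}\min\big\{\sqrt{e(k)},\ e(k)/k\big\}\Big\}.$$

The main step is a converse to Lemma 1, proved in App. C. It says that a small ghost complexity forces good subspaces to exist at every scale.

**Lemma 2 (Subspaces from the ghost sample).** *If $\lambda\ge n\mathcal R_{\boldsymbol Z'_n}(\mathcal L_\gamma)$ and $0<k\le\min\{\lambda,\lambda^2\}$, then $e(k)\le C\lambda^2$.*

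These subspaces depend only on the marginals, so they can be used for any joint distribution. This leads to the following result (App. D).

**Theorem 4 (Complexity of margin classifiers).** *For all marginals,*

$$\Delta\le C\max\{1,\ n\mathcal R_{\boldsymbol Z'_n}(\mathcal L_\gamma)\},\qquad n\overline{\mathcal R}_n(\mathcal L_\gamma)\le C\Delta\log(2\min\{d,\Delta\}).\tag{1}$$

*Moreover,*

$$\overline{\mathcal R}_n(\mathcal L_\gamma)\le C\log(2\min\{n,d\})\;\mathcal R_{\boldsymbol Z'_n}(\mathcal L_\gamma).\tag{2}$$

*Inequality (2) also holds, with $d=\infty$, for inputs in a separable Hilbert space, and thus for kernel machines.*

### 4.1 The logarithm is necessary

The comparison holds with a constant both for the ball of linear functions and for their signs. One might expect the same for the margin loss, which interpolates between the two. This is false.

**Theorem 5 (Optimality).** *For all $n,d\ge1$ and $\Lambda,\gamma>0$, there is an exchangeable sample such that*

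$$\mathcal R_{\boldsymbol Z_n}(\mathcal L_\gamma)\ge c\log(2\min\{n,d\})\;\mathcal R_{\boldsymbol Z'_n}(\mathcal L_\gamma)>0.$$

The construction, given in App. E, has logarithmically many groups of points of equal complexity. Each point has very large components in the directions used by the earlier groups. In the dependent sample, these components lie in a common hidden subspace, so a classifier orthogonal to it can fit noise in all groups at once. In the ghost sample they are in general position, and fitting one group saturates the loss on the later ones.

## 5 Application to learning with dependent inputs

Let the inputs $\boldsymbol X_n$ have any joint distribution. Suppose that, given $\boldsymbol X_n$, the labels are independent with means $\eta(X_i)$, for an unknown measurable $\eta:\mathbb R^d\to[-1,1]$. The in-sample risk and the averaged risk of a classifier $f$ are

$$\bar L_n(f)=\frac1n\sum_{i=1}^n\frac{1-f(X_i)\eta(X_i)}2,\qquad L_n(f)=\frac1n\int\frac{1-f\eta}2\,d\nu.$$

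Consider the minimax excess risk

$$\mathcal M(\boldsymbol X_n)=\inf_{\hat f}\sup_\eta\ \mathbb E\Big[\bar L_n(\hat f)-\inf_{f\in\mathcal F}\bar L_n(f)\Big].$$

The learning rule $\hat f$ may know the distribution of the inputs and may return a nonlinear classifier.

**Theorem 6 (Independent inputs are least favorable).** *For every distribution of $\boldsymbol X_n$,*

$$\mathcal M(\boldsymbol X_n)\le\frac{C\,\Gamma}n,\qquad \mathcal M(\boldsymbol X'_n)\ge\frac{\Gamma}{240\,n}.$$

*Empirical risk minimization achieves the upper bound. For independent inputs, both bounds also hold with $L_n$ in place of $\bar L_n$.*

The proof is in App. F. In the i.i.d. case, the last statement gives the order of the agnostic minimax risk of linear classification for every fixed input distribution and sample size. In particular, knowing that distribution improves this risk by at most a constant factor.

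## 6 Conclusions

With the marginals fixed, dependence can increase the Rademacher complexity of linear classifiers by only a constant factor. For margin classifiers, the largest factor is of order $\log\min\{n,d\}$. In both cases, the ghost complexity controls a family of subspaces determined by the marginals, and these subspaces bound the complexity under any dependence.

Two questions remain. Theorem 4 determines the margin complexity of a given distribution only within a logarithm, and we do not have an analogue of the formula $\Gamma$. We also do not know the worst-case factor for the other examples of Lauer (2023), such as vector quantization and switching regression.

## Appendix A. Proof of Theorem 3

Since $\mathbf 1_{f(x)\ne y}=(1-yf(x))/2$ and the signs $\sigma_i$ absorb the labels,

$$n\mathcal R_{\boldsymbol Z_n}(\mathcal L_0)=\frac12\,\mathbb E\sup_w\sum_i\sigma_i\operatorname{sign}\langle w,X_i\rangle=\mathbb E\sup_w\sum_i\sigma_i\mathbf 1_{\langle w,X_i\rangle\ge0}.$$

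Points at the origin contribute nothing.

**Upper bound.** Set $\rho(t)=\rho_j$ for $\dim V_{j-1}<t\le\dim V_j$, and $\psi(\rho)=\min\{\rho,\sqrt\rho\}$. For each integer $k\ge0$ with $2^k\le d$, group together the layers with $2^k\le\dim V_j<2^{k+1}$.

These layers lie in a subspace of dimension less than $2^{k+1}$ and have densities at most $\rho(2^k)$. The number $N_k$ of sample points in them therefore satisfies $\mathbb EN_k\le2^{k+1}\rho(2^k)$. By (b), the trivial bound $N_k$ and Jensen's inequality, the group contributes at most

$$C\,\mathbb E\min\big\{N_k,\sqrt{2^{k+1}N_k}\big\}\le C\,2^{k+1}\psi(\rho(2^k))\le4C\int_{2^{k-1}}^{2^k}\psi(\rho(t))\,dt.$$

Sum over $k$ using (a), and note that

$$\int_0^d\psi(\rho(t))\,dt=\sum_j\min\{m_j,\sqrt{m_jr_j}\}\le\sqrt2\,\Gamma.$$

**Normalization of the layers.** Fix $\epsilon>0$. Push the restriction of $\nu$ to $S_j$ forward to $V_j/V_{j-1}\cong\mathbb R^{r_j}$. By the choice of $V_j$, each subspace $U$ receives mass at most $\rho_j\dim U$. Add $\epsilon r_j$ times the uniform distribution on the unit sphere. After normalization, the resulting measure satisfies the assumption of Theorem 1.

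We obtain a linear map $A_j:V_j\to\mathbb R^{r_j}$ with kernel $V_{j-1}$ such that $u(x)=A_jx/\|A_jx\|$, defined for $x\in S_j$, satisfies

$$\int_{S_j}uu^\top d\nu\preceq(\rho_j+\epsilon)I.\tag{3}$$

Extend each $A_j$ linearly to $\mathbb R^d$. Given vectors $g_j\in\mathbb R^{r_j}$, let $w_M=\sum_jM^jA_j^\top g_j$. For $x\in S_j$, the terms of $\langle w_M,x\rangle$ with index larger than $j$ vanish. Hence

$$\operatorname{sign}\langle w_M,x\rangle=\operatorname{sign}\langle g_j,u(x)\rangle\quad\text{for large }M,\text{ provided }\langle g_j,u(x)\rangle\ne0.\tag{4}$$

So on a finite sample, the layers can be classified separately.

**Lower bound.** Write $\sigma_i=\operatorname{sign}\xi_i$ with independent standard Gaussian $\xi_i$, and take $g_j=\sum_{l:X_l\in S_j}\xi_lu(X_l)$. Given the inputs, if $X_i\in S_j$, then $\langle g_j,u(X_i)\rangle$ is Gaussian. It has covariance $1$ with $\xi_i$ and variance

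$$v_i=\sum_{l:X_l\in S_j}\langle u(X_i),u(X_l)\rangle^2\ge1.$$

In particular, it is almost surely nonzero. By (4), fact (d) and $\arcsin\alpha\ge\alpha$,

$$n\mathcal R_{\boldsymbol Z_n}(\mathcal L_0)\ge\frac1\pi\sum_j\mathbb E\sum_{i:X_i\in S_j}v_i^{-1/2}.$$

The terms of $v_i$ lie in $[0,1]$. Thus (3) and the definition of $b$ give $\mathbb E[v_i\mid X_i]\le1+b+\rho_j+\epsilon$ on $\{X_i\in S_j\}$. Applying Jensen's inequality and letting $\epsilon\to0$,

$$n\mathcal R_{\boldsymbol Z_n}(\mathcal L_0)\ge\frac1\pi\sum_j\frac{m_j}{\sqrt{1+b+\rho_j}}\ge\frac\Gamma{\pi\sqrt{1+b}}.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 1

Let $r=\dim V$ and $\delta^2=\sum_i\operatorname{dist}(t_i,V)^2$. If $r=0$, contraction gives $\mathsf R\le\mathbb E\|\sum_i\sigma_it_i\|\le\delta$.

Otherwise, add to $V$ the $r$ leading principal directions of the projections of the $t_i$ on $V^\perp$, or all of them if there are fewer. The enlarged subspace has dimension at most $2r$. The components $t_i^\perp$ orthogonal to it satisfy

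$$\sum_i\|t_i^\perp\|^2\le\delta^2,\qquad\sum_it_i^\perp(t_i^\perp)^\top\preceq\frac{\delta^2}rI.$$

Hence $B=\{(\langle w,t_i^\perp\rangle)_i:\|w\|\le1\}$ has $\omega(B)\le\delta$ and $\operatorname{diam}(B)\le2\delta/\sqrt r$.

The space $U=\{(\langle w,t_i-t_i^\perp\rangle)_i:w\in\mathbb R^d\}$ has dimension at most $2r$. For $a\in U$, define the $1$-Lipschitz map $h_a(p)=(\varphi(a_i+p_i))_i$. With $p^\theta=p'+\theta(p-p')$,

$$h_a(p)_i-h_a(p')_i=(p_i-p'_i)\int_0^1\big(\mathbf 1_{a_i+p_i^\theta>0}-\mathbf 1_{a_i+p_i^\theta>1}\big)\,d\theta.$$

By (b), Theorem 2 applies with $\kappa=C\sqrt r$, and $\omega(\{h_a(0):a\in U\})\le C\sqrt{rm}$. Therefore

$$\omega(\{h_a(p):a\in U,\ p\in B\})\le C\delta+C\sqrt{rm}.$$

This set contains every vector $(\varphi(\langle w,t_i\rangle))_i$ with $\|w\|\le1$. A Rademacher width is at most $\sqrt{\pi/2}$ times the Gaussian width, which concludes the proof. $\blacksquare$

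## Appendix C. Proof of Lemma 2

We start with a lower bound for fixed points.

**Lemma 3.** *For any vectors $t_i,h_i$ with $\langle h_i,t_i\rangle\ge0$, $1\le i\le n$,*

$$\mathsf R(t_1,\dots,t_n)\ge\frac1{88}\sum_i\frac{\langle h_i,t_i\rangle}{\sqrt{1+\sum_l\|h_l\|^2+\sum_l\langle h_l,t_i\rangle^2}}.$$

*Proof.* For $\xi,\zeta$ as in (d) and $v>0$, let $F(\alpha)=\mathbb E\operatorname{sign}(\xi)\varphi(v\zeta)$. Then $F(0)=0$. Writing $\varphi$ as an integral of indicators and using (d),

$$F'(\alpha)=\frac v\pi\int_0^{1/(v\sqrt{1-\alpha^2})}e^{-x^2/2}dx\ge\frac{5v}{6\pi}\min\{1,1/v\}\ge\frac v{4\sqrt{1+v^2}}.$$

So for $\alpha\in[0,1]$, $F(\alpha)$ is at least the covariance $\alpha v$ divided by $4\sqrt{1+v^2}$.

Let $N=1+\sum_l\|h_l\|^2$, $W=N^{-1/2}\sum_l\xi_lh_l$ and $\sigma_i=\operatorname{sign}\xi_i$, with independent standard Gaussian $\xi_i$. The previous estimate gives

$$\mathbb E\sum_i\sigma_i\varphi(\langle W,t_i\rangle)\ge\frac14\sum_i\frac{\langle h_i,t_i\rangle}{\sqrt{N+\sum_l\langle h_l,t_i\rangle^2}}.\tag{5}$$

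It remains to account for the event $\|W\|>1$. For $a\ge1$, let $H(a)=\sup_{\|w\|\le a}|\sum_i\sigma_i\varphi(\langle w,t_i\rangle)|$. We have $\varphi(at)=\min\{1,a\varphi(t)\}$, and the class contains the zero function. Thus (a) gives $\mathbb EH(a)\le2a\mathsf R$, and (c) gives $(\mathbb EH(a)^2)^{1/2}\le2\sqrt2\,a\mathsf R$.

The Gaussian vector $W$ has $\mathbb E\|W\|^2\le1$, so $\mathbb E\|W\|^4\le3$. By the Cauchy–Schwarz and Markov inequalities, the left side of (5) is at most

$$\mathbb EH(1)+\sum_{k\ge0}\mathbb E\,\mathbf 1_{\|W\|>2^k}H(2^{k+1})\le2\mathsf R+\sum_{k\ge0}\sqrt3\,4^{-k}\cdot2\sqrt2\,2^{k+1}\mathsf R\le22\,\mathsf R.\qquad\blacksquare$$

We now prove Lemma 2. We may assume that $\mu$ has bounded support. Indeed, replacing the points of norm larger than $M$ by zero does not increase the complexity. It changes $e(k)$ by at most $k\mu\{\|t\|>M\}$, which tends to zero.

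**A fixed point.** Let $0<\tau\le\min\{1,\lambda\}$. The map

$$Q\mapsto\Big(\lambda I+\int\frac{\tau^2\,tt^\top}{\tau+t^\top Qt}\,d\mu(t)\Big)^{-1}$$

is continuous from $\{0\preceq Q\preceq I/\lambda\}$ to itself. By Brouwer's theorem it has a fixed point $Q$. Its inverse is a regularized M-estimator of scatter, as in Ollila and Tyler (2014). Define

$$q(t)=t^\top Qt,\qquad s(t)=\sqrt{\frac\tau{\tau+q(t)}},\qquad h(t)=s(t)Qt,\qquad G=\int s^2q\,d\mu.$$

The fixed point equation reads $Q^{-1}=\lambda I+\tau\int s^2tt^\top d\mu$. It implies

$$\operatorname{tr}(I-\lambda Q)=\tau G,\qquad\int hh^\top d\mu=\frac{Q-\lambda Q^2}\tau\preceq\frac Q\tau.\tag{6}$$

We also have $\langle h(t),t\rangle=sq$, $\|h\|^2\le s^2q/\lambda$ and $s^2q\le\tau$.

**A bound on $G$.** Apply Lemma 3 to the ghost points $T'_i$, with $h_i=h(T'_i)$. Condition on $T'_i=t$ and separate the terms $l=i$. By independence and (6), the expression under the square root has conditional mean at most

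$$1+\frac{\tau+G}\lambda+\tau q(t)+\frac{q(t)}\tau\le\Big(2+\frac G\lambda\Big)\Big(1+\frac{q(t)}\tau\Big)=\frac{2+G/\lambda}{s(t)^2}.$$

Jensen's inequality then gives

$$\lambda\ge n\mathcal R_{\boldsymbol Z'_n}(\mathcal L_\gamma)\ge\frac G{88\sqrt{2+G/\lambda}}.$$

Hence $G\le K\lambda$ for a universal $K\ge1$, whatever the admissible value of $\tau$.

**The subspace.** Choose $\tau=k/(4K\lambda)$, which is admissible because $k\le\min\{\lambda,\lambda^2\}$. Let $V$ be spanned by the eigenvectors of $\lambda Q$ with eigenvalue at most $1/2$. Since $\lambda Q\preceq I$, (6) gives $\dim V\le2\tau G\le k/2$. Moreover $\operatorname{dist}(t,V)^2\le2\lambda q(t)$, so

$$\min\{k,\operatorname{dist}(t,V)^2\}\le4K\lambda\min\{\tau,q(t)\}\le8K\lambda\,s(t)^2q(t).$$

Integrating yields $e(k)\le8K^2\lambda^2$. $\blacksquare$

## Appendix D. Proof of Theorem 4

Write $R'=n\mathcal R_{\boldsymbol Z'_n}(\mathcal L_\gamma)$. The ratio

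$$\frac{e(k)}k=\min_{\dim V<k}\int\min\{1,\operatorname{dist}(t,V)^2/k\}\,d\mu$$

is nonincreasing in $k$ and at most $n$. In particular, $\Delta\le n$.

**First inequality in (1).** Let $\lambda=\max\{1,R'\}$. For $1\le k\le\lambda$, Lemma 2 gives $\sqrt{e(k)}\le C\lambda$. For $k>\lambda$, we have $e(k)/k\le e(\lambda)/\lambda\le C\lambda$.

**Second inequality in (1).** For $1\le k\le\Delta$, the definition of $\Delta$ gives $e(k)\le\max\{\Delta^2,k\Delta\}=\Delta^2$. Let $J$ be the integer with $2^J\le\min\{d,\Delta\}<2^{J+1}$. For $0\le j\le J$, let $U_j$ attain the minimum in $e(2^j)$, so that $U_0=\{0\}$.

Let $B_j$ be the set of points $t$ for which $j$ is the first index with $\operatorname{dist}(t,U_j)^2\le2^j$, and let $B_{J+1}$ contain the remaining points. By Markov's inequality, $\mu(B_j)\le\Delta^2/2^{j-1}$ for $1\le j\le J+1$. Thus, for $0\le j\le J$,

$$\mu(B_j)\dim U_j\le2\Delta^2,\qquad\int_{B_j}\operatorname{dist}(t,U_j)^2d\mu\le\Delta^2.$$

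By Lemma 1 and Jensen's inequality, the sample points in $B_j$ contribute at most $C\Delta$, whatever their joint distribution.

Finally, $\mu(B_{J+1})\le2\Delta^2/\min\{d,\Delta\}$. The points in $B_{J+1}$ also contribute at most $C\Delta$: use the trivial bound if $\Delta\le d$, and Lemma 1 with $V=\mathbb R^d$ otherwise. Summing the $J+2$ contributions proves the claim.

**Inequality (2).** If $R'\ge1$, it follows from (1) and $\Delta\le n$. For the remaining case, keeping a single point shows that

$$R'\ge\tfrac12\,\mathbb E\max_i\min\{1,\|T'_i\|\}.\tag{7}$$

If $R'=0$, all points are zero and there is nothing to prove. If $0<R'<1$, apply Lemma 2 with $\lambda=R'$ and $k=\lambda^2$. This gives $\int\min\{\lambda^2,\|t\|^2\}d\mu\le C_1\lambda^2$ for a universal $C_1$. By Lemma 1 with $V=\{0\}$, the points of norm at most $\lambda$ contribute at most $C\lambda$.

The other points contribute at most $\int\chi\,d\mu$, where $\chi(t)=\min\{1,\|t\|\}\mathbf 1_{\|t\|>\lambda}$. For $\theta>0$, the mass $p=\mu\{\chi>\theta\}$ is at most $C_1$, so

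$$P\{\max_i\chi(T'_i)>\theta\}\ge1-e^{-p}\ge\frac p{1+C_1}.$$

Integrating in $\theta$ and using (7) gives $\int\chi\,d\mu\le2(1+C_1)R'$, which proves (2).

In a separable Hilbert space, project the inputs on the first $d$ vectors of an orthonormal basis and let $d\to\infty$. The function $\mathsf R$ is continuous and bounded by $n$, so dominated convergence applies to each joint distribution and to its ghost. $\blacksquare$

## Appendix E. Proof of Theorem 5

By scaling, take $\Lambda=\gamma=1$, and let all labels equal $1$. Set $J=\min\{\lfloor\log_4n\rfloor,\lfloor\log_2d\rfloor-2\}$. If $J<1$, then $\min\{n,d\}<8$, and a constant nonzero sample suffices. Otherwise we exhibit a ratio of at least $cJ$.

**Construction.** Choose orthogonal subspaces $E_1,\dots,E_J$ with $\dim E_l=2^{l+1}$. Write $E_{\le k}=E_1\oplus\dots\oplus E_k$ and $D_k=\dim E_{\le k}<2^{k+2}$. Draw independent uniformly random orthogonal projections $\Pi_l$ of rank $2^l$ in $E_l$.

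Given these projections, generate the $n$ points independently as follows. A point has *level* $j\in\{1,\dots,J\}$ with probability $m_j/n$, where $m_j=2^{2J-j}$, and is zero with the remaining probability. For a point of level $j$, draw fresh standard Gaussian vectors $g_l\in E_l$ and set

$$z_l=\Pi_lg_l\quad(l<j),\qquad z_j=(I-\Pi_j)g_j,\qquad X=\sum_{l\le j}M^{3^{j-l}}z_l.$$

The sample is exchangeable. We let $M\to\infty$, and write $w_l$ for the component of $w$ in $E_l$.

**The dependent sample.** Condition on the projections. Restrict the supremum to vectors with $\Pi_lw_l=0$ and $\|w_l\|\le J^{-1/2}$ for all $l$. On level $j$ we then have $\langle w,X\rangle=M\langle w_j,z_j\rangle$, so the supremum splits over the levels.

As $M\to\infty$, the supremum on level $j$ increases to a limit. This limit is at least $\sum_i\sigma_i\mathbf 1_{\langle v,z_{i,j}\rangle>0}$ for every $v\in E_j\cap\ker\Pi_j$, where the sum runs over the points of that level. The $z_{i,j}$ are independent standard Gaussian vectors in this space of dimension $2^j$.

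The lower bound of App. A uses only vectors with nonzero inner products, so it applies here, with one layer of mass $m_j\ge2^j$. By monotone convergence,

$$\liminf_{M\to\infty}\ n\mathcal R_{\boldsymbol Z_n}\ge\frac1\pi\sum_{j=1}^J\frac{m_j}{\sqrt{1+m_j/2^j}}\ge\frac{J\,2^J}{\pi\sqrt2}.\tag{8}$$

**The ghost sample.** Now each point has its own projections. Given its level $j$, its vectors $z_l$ are independent and rotation invariant, with chi-distributed norms. Hence $z^{\le k}=z_1+\dots+z_k$ has a density on $E_{\le k}$ for each $k\le j$.

Almost surely, any $D_k$ of these vectors from a common level form a basis. By compactness there is a random $\varepsilon>0$, independent of $M$, with the following property: for all $k<j$ and $v\in E_{\le k}$,

$$|\langle v,z^{\le k}\rangle|\ge\varepsilon\|v\|\quad\text{for all but at most }D_k\text{ points of level }j.\tag{9}$$

Let $B$ be the largest value of $\sum_l\|z_l\|$ in the sample, and suppose that $M\ge1$ and $\varepsilon\sqrt M\ge B+1$.

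Fix $\|w\|\le1$. Call level $k$ *active* if $M^{3^{k-l}}\|w_l\|\ge M^{-1/2}$ for some $l\le k$. On an inactive level, $|\langle w,X\rangle|\le BM^{-1/2}$. Suppose that there is an active level. Let $k$ be the first one, and let $l$ be a corresponding index.

For a level $j>k$, put $a=3^{j-k-1}$ and $v=\sum_{l'\le k}M^{3^{j-l'}}w_{l'}$. Since $3^{j-l}-3^{k-l}\ge3a-1\ge a+1$, the points of level $j$ satisfy

$$\|v\|\ge M^{a+1/2},\qquad|\langle w,X\rangle-\langle v,z^{\le k}\rangle|\le BM^a.$$

By (9), all but $D_k$ of these points have $|\langle v,z^{\le k}\rangle|\ge(B+1)M^a$. For them, $\langle w,X\rangle$ and $\langle v,z^{\le k}\rangle$ have the same sign and modulus at least $1$, so $\varphi$ takes the same value on both.

Define the following nonnegative variables, which do not depend on $M$:

$$H_k=\sum_{j\ge k}\ \sup_{v\in E_{\le k}}\ \sum_{i\text{ of level }j}\sigma_i\varphi(\langle v,z_i^{\le k}\rangle).$$

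The term $j=k$ covers level $k$ itself. We have shown that, for $M$ large enough,

$$\sup_{\|w\|\le1}\sum_i\sigma_i\varphi(\langle w,X'_i\rangle)\le nBM^{-1/2}+\max_k\big(H_k+(J-k)D_k\big).$$

The left side is at most $n$, and $(J-k)D_k\le2^{J+1}$. The reverse Fatou lemma gives

$$\limsup_{M\to\infty}\ n\mathcal R_{\boldsymbol Z'_n}\le\mathbb E\max_kH_k+2^{J+1}.$$

By (b) and Jensen's inequality, $\mathbb EH_k\le C\sum_{j\ge k}\sqrt{D_km_j}\le C2^J$. Deleting a point changes $H_k$ by at most $1$, and only if its level is at least $k$. The Efron–Stein inequality therefore gives $\operatorname{Var}H_k\le\sum_{j\ge k}m_j\le2m_k$. Consequently,

$$\mathbb E\max_kH_k\le\max_k\mathbb EH_k+\Big(\sum_k\operatorname{Var}H_k\Big)^{1/2}\le C2^J.$$

Comparing with (8) proves the theorem for a sufficiently large $M$. The ghost complexity is positive by (7). $\blacksquare$

## Appendix F. Proof of Theorem 6

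**Upper bound.** Given the inputs, the observations are independent. The usual symmetrization argument, applied conditionally, bounds the expected excess in-sample risk of an empirical risk minimizer by $2\mathcal R_{\boldsymbol Z_n}(\mathcal L_0)$. For independent inputs, the unconditional argument does the same for $L_n$. Theorem 3 concludes.

**Lower bound.** Let the inputs be independent, and take $u$ as in (3). Draw independent standard Gaussian vectors $g_j\in\mathbb R^{r_j}$, independently of the inputs. Set $\eta(0)=0$ and, on $S_j$,

$$f^\star(x)=\operatorname{sign}\langle g_j,u(x)\rangle,\qquad\eta(x)=\theta_jf^\star(x),\qquad\theta_j=\frac1{8\sqrt{1+\rho_j+\epsilon}}.$$

By (4), $f^\star$ almost surely agrees with a member of $\mathcal F$ on the nonzero sample points. The excess risk of a rule $\hat f$ is thus $\frac1n\sum_j\theta_jN_j$, where $N_j$ counts the sample points of $S_j$ at which $\hat f\ne f^\star$. It suffices to prove that $\mathbb EN_j\ge m_j/30$ and to let $\epsilon\to0$.

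Fix $j$. Below, sums run over the points $X'_i\in S_j$, and $u_i=u(X'_i)$. By the Cauchy–Schwarz inequality,

$$A:=\mathbb E\sum_i\hat f(X'_i)\langle g_j,u_i\rangle\ge\sqrt{2/\pi}\;m_j-2\sqrt{m_j\,\mathbb EN_j}.\tag{10}$$

Let $\bar g$ be the conditional mean of $g_j$ given the labeled sample. Only the labels in $S_j$ carry information on $g_j$, and each has Kullback–Leibler divergence at most $\theta_j^2$ from a fair sign. The mutual information between $g_j$ and the sample is therefore at most $m_j\theta_j^2$. Any distribution with mean $\bar g$ has divergence at least $\|\bar g\|^2/2$ from the standard Gaussian. Hence $\mathbb E\|\bar g\|^2\le2m_j\theta_j^2$.

Let $B=\mathbb E[\bar g\bar g^\top\mid\boldsymbol X'_n]$ and $\Sigma=\sum_iu_iu_i^\top$. Since $0\preceq B\preceq I$, and by (3) and independence,

$$\mathbb E\operatorname{tr}B^2\le2m_j\theta_j^2,\qquad\mathbb E\operatorname{tr}\Sigma^2\le m_j(1+\rho_j+\epsilon).$$

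Two more applications of Cauchy–Schwarz give

$$A\le\mathbb E\sum_i|\langle\bar g,u_i\rangle|\le\sqrt{m_j\,\mathbb E\operatorname{tr}(B\Sigma)}\le\Big(\frac{\sqrt2}8\Big)^{1/2}m_j\le0.421\,m_j.$$

With (10), this yields $\mathbb EN_j\ge m_j/30$.

For the risk $L_n$, (4) and dominated convergence show that $\inf_{f\in\mathcal F}L_n(f)=L_n(f^\star)$ almost surely. Repeat the argument with the sums over $i$ replaced by integrals over $S_j$ against $\nu$. Then $N_j=\nu(S_j\cap\{\hat f\ne f^\star\})$ and $\Sigma=\int_{S_j}uu^\top d\nu$. By (3), $\operatorname{tr}\Sigma^2\le m_j(\rho_j+\epsilon)$, so all the estimates remain valid. $\blacksquare$
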